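# Nearly tight query bounds for tensor absolute value equations under a norm condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the *tensor absolute value equations* (TAVEs) $x^{[p-1]}+\mathcal B|x|^{q-1}=b$ in $\mathbb R^n$ can be solved when $p\ge4$ is even, $2\le q\le p$, $\|b\|_\infty\le1$ and $\|\mathcal B\|_\infty\le\theta<1$. For $p=q$, this is the checkable condition under which Ling, Yan, He and Qi proved solvability. For matrices, the same condition gives global linear convergence. We count queries to $\mathcal B$ and allow unlimited computation between them. Fix $p$, $q$ and $\theta>0$, however small, and let $0<\varepsilon\le1$. Up to powers of $\log n$, the worst-case deterministic cost of reaching Euclidean residual $\varepsilon$ is $\min\{n/\varepsilon^2,n^{q-1}\}$ function evaluations or, for $q\ge3$, $\min\{n/\varepsilon^2,n^{q-2}\}$ Jacobian evaluations. The first result also holds for randomized methods. In each minimum, the second term is the cost of recovering the whole tensor.

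**Keywords:** Tensor absolute value equations · Query complexity · Lower bound · Generalized Newton method

## 1 Introduction

For $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, consider the *absolute value equations* [15, 17]
$$Ax+B|x|=b. \tag{1.1}$$
The simplest sufficient condition for their solvability is $\theta:=\|A^{-1}B\|_\infty<1$. It makes $x\mapsto A^{-1}(b-B|x|)$ a contraction. It therefore also provides a method whose error decreases like $\theta^k$, from every starting point and in every dimension.

A tensor version of (1.1) was introduced by Du et al. [6]. Ling, Yan, He and Qi [13] then considered the general system of TAVEs
$$\mathcal Ax^{p-1}+\mathcal B|x|^{q-1}=b. \tag{1.2}$$
They showed by Brouwer's theorem that the norm condition survives [13, Theorem 3.6]: if $p=q$ is even, $\mathcal A$ has an order 2 left inverse $M(\mathcal A)^{-1}$, and $\|M(\mathcal A)^{-1}\cdot\mathcal B\|_\infty<1$, then (1.2) is solvable for every $b$. After multiplying by $M(\mathcal A)^{-1}$ and rescaling $x$, such a system becomes
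$$F(x):=x^{[p-1]}+\mathcal B|x|^{q-1}-b=\mathbf 0,\qquad \|\mathcal B\|_\infty\le\theta<1,\quad\|b\|_\infty\le1. \tag{1.3}$$
We also allow $q<p$ in (1.3), in which case solvability follows from [13, Theorem 3.4].

Several methods are available for TAVEs, including a Levenberg–Marquardt method [6], the generalized Newton method [13], semidefinite relaxations [20] and fixed point iterations [14]. Having seen Newton's method fail on some examples, the authors of [13] asked for algorithms that exploit the structure and do not depend on the starting point. We ask how fast any such algorithm can be, even on the class (1.3).

In this paper, we answer this question in terms of queries to $\mathcal B$. Fix an even $p\ge4$, an order $2\le q\le p$ and $\theta\in(0,1)$. We prove that the smallest residual $\|F(x)\|$ which a deterministic method can guarantee after $k$ evaluations of $F$ is
$$\sqrt{n/k} \tag{1.4}$$
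up to logarithmic factors. This holds until $k$ comes within logarithmic factors of $n^{q-1}$, the number of evaluations that determines $\mathcal B$, and randomization does not help. For $q\ge3$, deterministic methods that evaluate Jacobians obey the same law until $k$ comes within logarithmic factors of $n^{q-2}$. Thus the existence theorem passes from matrices to tensors, but the dimension-free linear rate does not pass for any method. We also treat higher derivatives. For randomized methods that use derivatives, our lower bound is nearly tight only at polynomially small tolerances.

We know of no earlier query lower bound for TAVEs. Exponential bounds for Brouwer fixed points were proved by Hirsch, Papadimitriou and Vavasis [9], and extended in [2, 18]; see [3] for a recent application to min-max problems. These concern general Lipschitz maps and do not apply to (1.3), which is determined by polynomially many values. Closer to our result is the near-quadratic bound of Göös and Rubinstein [7] for bimatrix games. It counts communicated bits or inspected entries, whereas one exact tensor-vector product depends on all entries. Lower bounds for exact matrix-vector products are known for linear equations [16] and zero-sum games [8, 12, 19].

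Our construction borrows the embedding of a path in a vector field from [9], the averaging over shifted samples from the work on Nash equilibria (see [4]), and gates with an undetermined state from [5]. The randomized bound combines a variant of the edge deletion argument of [7], which rests on critical block sensitivity [10], with the relative entropy method for adaptive measurements [1]. The upper bound uses the exponentiated gradient update [11]. The new parts are a realization of these devices by one tensor of arbitrarily small norm, losing only logarithms, and the analysis of exact tensor queries to it.

Section 2 fixes the model and proves an amplification lemma. Section 3 constructs the hard systems, and Section 4 derives the lower bounds. Section 5 gives a matching algorithm, and Section 6 contains concluding remarks.

**Notation.** We write $\mathbb T_{q,n}$ for the real tensors of order $q$ and dimension $n$, and $\mathcal I$ for the unit tensor. A tensor is *semi-symmetric* if it is symmetric in its last $q-1$ indices. Contracting the last $s$ indices of $\mathcal B$ with $y$ gives $\mathcal By^s$. The norm $\|\mathcal B\|_\infty$ is the largest sum of absolute values of the entries with a given first index. The Euclidean norm is $\|\cdot\|$, and $|x|$, $x^{[d]}$ and $\operatorname{sign}x$ are taken componentwise. The *weight* of a polynomial is the sum of the absolute values of its coefficients. For semi-symmetric $\mathcal B$, the norm $\|\mathcal B\|_\infty$ equals the largest weight of a component of $\mathcal By^{q-1}$.

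Throughout, $p\ge4$ is even, $2\le q\le p$, $0<\theta<1$, and
$$d=p-1,\qquad h=q-1,\qquad j\in\{0,\dots,h-1\},\qquad s=h-j.$$
Positive constants $c,C$, and the constants in $O(\cdot)$, depend only on $p$ unless stated otherwise.

## 2 Preliminaries

In this section, we describe the methods under consideration and prepare the construction. Let $\mathbb P(n,\theta)$ be the set of pairs $(\mathcal B,b)$ with $\mathcal B\in\mathbb T_{q,n}$ semi-symmetric, $\|\mathcal B\|_\infty\le\theta$ and $\|b\|_\infty\le1$.

**Definition 2.1.** A *query of level $j$* submits any $y\in\mathbb R^n$ and receives $\mathcal By^{h-j}$ exactly. A *method* knows $p,q,n,\theta,b$, makes $k$ such queries, and returns a point $x$. Each query, and the output, is an arbitrary measurable function of the preceding answers and, for a randomized method, of a random seed.

Let $R_j(k)$ be the infimum of all $\varepsilon$ such that some deterministic method achieves $\|F(x)\|\le\varepsilon$ on all of $\mathbb P(n,\theta)$. Define $R_j^{\rm ran}(k)$ likewise for randomized methods that succeed with probability at least $2/3$ on each instance.

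**Remark 2.1.** One query of level 0 evaluates $F$. For $q\ge3$, one query of level 1 at $|x|$ gives both $F(x)$ and the generalized Jacobian of [13], so it pays for a full generalized Newton step. By polarization, any entry of $\mathcal B$ costs at most $2^h$ queries of level 0. Methods that inspect entries are therefore covered too.

The following lemma is the point at which tensors differ from matrices. It says that $d$-th roots can amplify a small signal to $\pm1$.

**Lemma 2.1.** *There are $\alpha_1,\dots,\alpha_4\in\mathbb R$ and $\gamma_1,\dots,\gamma_4\in[-\frac14,\frac14]$, depending only on $p$, such that*
$$\sigma(t)=\sum_{i=1}^4\alpha_i(1+\gamma_it)^{1/d}$$
*has the following property. Let $0<\mu\le0.1$, $J\ge20\log(1/\mu)$ and $0\le\delta\le0.01$. Suppose that $|t_0|\le1$, and that for $1\le l\le J$ we have $|t_l-\sigma(t_{l-1})|\le\delta$ whenever $|t_{l-1}|\le2$. Then $|t_J|\le1.1$. If also $|t_0|\ge\max\{\mu,100\delta\}$, then $|t_J-\operatorname{sign}t_0|\le2\delta+\mu$.*

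*Proof.* Put $\phi_\gamma(t)=(1+\gamma t)^{1/d}-(1-\gamma t)^{1/d}$. As $\gamma\to0$,
$$\phi_\gamma(t)=2\binom{1/d}{1}\gamma t+2\binom{1/d}{3}\gamma^3t^3+O(\gamma^5)\quad\text{in }C^1[-2,2].$$
Both coefficients are nonzero because $d>1$. Hence suitable multiples of $\phi_\gamma$ and $\phi_{2\gamma}-2\phi_\gamma$ tend to $t$ and $t^3$. Take a combination close to $\sigma_0(t)=(3t-t^3)/2$ and divide it by its value at 1. This gives an odd $\sigma$ of the required form with $\sigma(1)=1$ and $|\sigma'-\sigma_0'|\le0.01$ on $[-2,2]$. Consequently,
$$|\sigma|\le1.02\ \text{ on }[-1.1,1.1],\qquad\sigma(t)\ge1.085\,t\ \text{ on }[0,0.9],\qquad|\sigma'|\le\tfrac12\ \text{ on }[0.9,1.1].$$
The first estimate gives $|t_l|\le1.1$ by induction.

By symmetry, let $t_0\ge\max\{\mu,100\delta\}$. The sequence grows by a factor of at least $1.075$ per step until it enters $[0.9,1.1]$, which takes at most $14\log(1/\mu)+1$ steps. Afterwards $|t_l-1|\le\frac12|t_{l-1}-1|+\delta$, and at least $\log_2(1/\mu)$ steps remain. ∎

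The hard systems will store graphs on the vertex set $\Sigma=\{-1,1\}^m$. Put
$$U=2^m,\qquad D=2m+2,\qquad o=(1,\dots,1)\in\Sigma.$$
All graphs are directed, may have loops, and have in-degrees and out-degrees at most one.

**Definition 2.2.** A graph $G$ is *admissible* if it is a disjoint union of cycles, isolated vertices, and one path that starts at $o$ and has at least one edge. The last vertex of this path is $\operatorname{end}(G)$.

For any graph $G$, the *record* $\operatorname{rec}(a)\in\{0,1\}^D$ of a vertex $a$ has one bit saying whether $a$ has a successor, and $m$ bits naming it (all zero if there is none). The other $m+1$ bits describe the predecessor in the same way. The records are the columns of a matrix $\operatorname{Rec}(G)$.

A matrix $W\in\mathbb R^{D\times\Sigma}$ is an *$N$-table* of $G$ if its rows have Euclidean norm at most $\sqrt N$ and
$$\bigl||W_{\beta a}|-\operatorname{Rec}(G)_{\beta a}\bigr|\le\tfrac14\qquad\text{for all }\beta,a.$$

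## 3 A family of hard TAVEs

In this section, we construct systems all of whose approximate solutions reveal $\operatorname{end}(G)$. We pass from the graph to a labeling of a grid, then to a network of gates, and finally to a tensor.

### 3.1 From graphs to labelings

Let $\Omega=[-4,4]^D$. A *lookup* is a gate that takes $a\in\Sigma$ and returns $\operatorname{rec}(a)$. The next lemma is a version of the construction in [9]. We include a proof because we need the bound on the circuit.

**Lemma 3.1.** *There is an absolute constant $\rho$ with $1/\rho\in\mathbb N$ and, for each $m$, a Boolean circuit with $O(m)$ gates and one lookup, with the following property. For every admissible $G$, the circuit maps each grid point $\hat z\in\Omega\cap\rho\mathbb Z^D$ to a label $\operatorname{lab}(\hat z)\in\{-1,1\}^D$ such that:*

*(a) if $\hat z_i=\pm4$, then $\operatorname{lab}_i(\hat z)=\mp1$;*

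*(b) if $z\in\Omega$ and the sign vector of its last $m$ coordinates is not $\operatorname{end}(G)$, then some $\operatorname{lab}_i$ is constant on the grid points $\hat z$ with $\|\hat z-z\|_\infty\le2\rho$.*

*Proof.* Write $z=(w,Z)$, where $w\in Q=[-4,4]^2\subset\mathbb C$ and $Z=(u,v)\in\mathbb R^m\times\mathbb R^m$. Let $Q^+$ and $Q^-$ be the closed upper and lower halves of $Q$, and let $\operatorname{cl}(t)=\min\{1,\max\{0,t\}\}$.

*Planar fields.* Put
$$V_0(w)=-\tfrac{\mathrm i}2-w,\qquad V_1(w)=V_0(w)\exp\bigl(2\pi\mathrm i\operatorname{cl}(|w|-2)\bigr).$$
These agree unless $2<|w|<3$. Consider the function on $\partial Q^-$ that equals $V_1$ on $[0,4]$ and $V_0$ elsewhere. It is Lipschitz and has no zero. Its winding number is $1-1=0$, since $V_0$ contributes $1$ and the segment $[0,4]$ is traversed from $4$ to $0$. It therefore has a Lipschitz logarithm. Extending the logarithm, we obtain a Lipschitz extension $V_*$ to $Q^-$ with no zero.

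*Sheets.* Put $\vartheta(w)=\operatorname{cl}(1+\operatorname{Re}w)$ and $\zeta_0=(o,\mathbf 0)\in\mathbb R^{2m}$. A *sheet* consists of a half of $Q$, a position $\zeta(w)\in\mathbb R^{2m}$ and a planar field $V$. We use the following sheets.

- Each edge $a\to a'$ has a sheet over $Q^+$ with $\zeta=(\vartheta a,(1-\vartheta)a')$ and $V=V_1$.
- Each vertex $a\ne o$ with a successor has a sheet over $Q^-$ with $\zeta=(\vartheta a,(1-\vartheta)a)$ and $V=V_1$.
- The vertex $o$ has the *initial sheet* over $Q^-$, with $\zeta=\zeta_0$ and $V=V_*$.

Distinct sheets over the same half are at $\infty$-distance at least 1 for every $w$. Indeed, $2\max\{\vartheta,1-\vartheta\}\ge1$, and $\|\vartheta a-o\|_\infty\ge1$ for $a\ne o$.

Let $\chi(t)=\operatorname{cl}(2-10t)$, and for each sheet let $\delta=\|Z-\zeta(w)\|_\infty$. Define
$$g(w,Z)=(V_0,\ \zeta_0-Z)+\sum\Bigl(\chi(\delta)(V-V_0),\ \ \chi(\delta/2)\operatorname{cl}(|w|-1)(\zeta-\zeta_0)\Bigr). \tag{3.1}$$
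The sum runs over the sheets over $Q^+$ if $\operatorname{Im}w\ge0$, and over those over $Q^-$ otherwise. Set $\operatorname{lab}_i=1$ if $g_i\ge0$, and $\operatorname{lab}_i=-1$ otherwise.

A term of the sum vanishes when $\delta\ge0.4$, so at most one term is nonzero at any point. The first component of $g$ equals $V_0$ for $w\in\partial Q$. The second is a point of $[-1,1]^{2m}$ minus $Z$. This proves (a).

*The field is bounded away from zero.* There are three cases.

1. The initial sheet occurs in the sum and has $\delta<0.4$. If $\delta\le0.1$, the first component is $V_*$. Otherwise the second is $\zeta_0-Z$, of norm at least $0.1$.
2. We have $|w|\ge2$, and another sheet in the sum has $\delta\le0.2$. If $\delta\le0.1$, the first component is $V_1$, of modulus at least $3/2$. Otherwise the second is $\zeta-Z$, of norm at least $0.1$.
3. In all remaining cases the first component is $V_0$. If $|V_0|<1/4$, then $\operatorname{Im}w<0$ and $|w|<1$. The second component is then $\zeta_0-Z$, and its norm is at least $0.4$ because case 1 fails.

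Thus $\|g\|_\infty$ is bounded below by an absolute constant.

*Continuity.* Over each half, $g$ is Lipschitz in the $\infty$-norm with an absolute constant, because each term is and at most one term is nonzero at each point. We compare the two sums for real $w$.

For $|w|\le1$, all terms vanish. For $w\ge1$, the term of an edge equals the term of its tail. For $w\le-1$, the initial term vanishes, and the term of an edge equals the term of its head unless that head is $\operatorname{end}(G)$. So the sums agree unless $\|v-\operatorname{end}(G)\|_\infty<0.4$.

A point $z$ as in (b) has $\|v-\operatorname{end}(G)\|_\infty\ge1$. Hence $g$ is Lipschitz, with an absolute constant, within distance $1/2$ of $z$. For a small absolute $\rho$, a component of $g(z)$ of largest modulus keeps its sign within distance $2\rho$. This proves (b).

*The circuit.* Each grid coordinate takes $O(1)$ values. Suppose that a non-initial sheet with position $(\vartheta a,(1-\vartheta)a')$ has $\delta<0.4$. Then $a=\operatorname{sign}u$ if $\vartheta\ge1/2$, and $a'=\operatorname{sign}v$ otherwise. One lookup, with zero signs read as $1$, therefore identifies the only candidate. For this candidate and for the initial sheet, $\delta$ is a maximum of $2m$ numbers from a fixed finite set. Once these maxima are known, each label depends on $O(1)$ bits. Hence $O(m)$ gates suffice. ∎

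### 3.2 From labelings to networks

From now on, $\ell\ge1$ is an integer and
$$r=2^\ell,\qquad m=h\ell,\qquad U=r^h,\qquad N\ge r.$$
In particular, $m=O(\log N)=O(\sqrt N)$. Split each $a\in\Sigma$ into $a^1,\dots,a^h\in\{-1,1\}^\ell$. Let $H(a^i)\in\{-1,1\}^r$ list the products of the coordinates of $a^i$ over all subsets of $\{1,\dots,\ell\}$. The $r$ possible vectors $H(a^i)$ are pairwise orthogonal.

For $W\in\mathbb R^{D\times\Sigma}$, define multilinear forms on $(\mathbb R^r)^h$ by
$$T_\beta(\xi^1,\dots,\xi^h)=\sum_{a\in\Sigma}W_{\beta a}\prod_{i=1}^h\frac{H(a^i)^\top\xi^i}{r},\qquad\beta=1,\dots,D. \tag{3.2}$$
Then $T_\beta(H(a^1),\dots,H(a^h))=W_{\beta a}$. If $W$ is an $N$-table, orthogonality shows that the $U$ coefficients of $T_\beta$ have Euclidean norm at most $\sqrt{N/U}$. In that case $T_\beta$ has weight at most $\sqrt N$, and
$$|T_\beta(\xi^1,\dots,\xi^h)|\le\sqrt N\prod_{i=1}^h\frac{\|\xi^i\|}{\sqrt r}. \tag{3.3}$$

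We now build a network. Each node $\nu$ has a real variable $\xi_\nu$ and an *input* $I_\nu(\xi)$, which is a polynomial of degree at most $h$. There are $D$ *state nodes*, with variables $\xi_1,\dots,\xi_D$. Let $z\in\Omega$ be the projection of $5(\xi_1,\dots,\xi_D)$ onto $\Omega$. The remaining nodes form $K=3D$ copies. Copy $\tau\in\{1,\dots,K\}$ consists of the following parts.

1. For each $i\le D$ and each threshold $v\in\rho(\mathbb Z+\tau/K)\cap[-5,5]$, there is a *comparison node* with input $5\xi_i-v$. The signs of these inputs locate each $z_i$ in an interval of length at most $\rho$.
2. A circuit with $O(m)$ gates uses these signs to select a grid point $\hat z^\tau$ within distance $2\rho$ of $z$, and then runs the circuit of Lemma 3.1. All Boolean gates are NAND gates, with $1$ meaning true. A gate with arguments $\xi',\xi''$ is a node with input $1-\xi'-\xi''$.
3. The lookup at $a$ is implemented as follows. Each entry of $H(a^1),\dots,H(a^h)$ is computed by its own circuit of $O(\ell)$ gates. Let $\xi^1,\dots,\xi^h\in\mathbb R^r$ be the vectors of output variables. For each $\beta$, two *reading nodes* have the inputs
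$$\bigl(\pm T_\beta(\xi^1,\dots,\xi^h)-\tfrac12\bigr)/\sqrt N,$$
and their disjunction is the $\beta$-th bit returned.

The input of the $i$-th state node is the average of the $i$-th outputs of the $K$ copies.

We call the nodes that compute the vectors $H(a^i)$ *parity nodes*, and all others *control nodes*. There are $O(m^2r)$ parity nodes and $O(m^2)$ control nodes. Only the inputs of the reading nodes depend on $W$. If $W$ is an $N$-table, every input has weight at most 10.

**Lemma 3.2.** *There is $c_1\in(0,0.1]$ with the following property. Let $W$ be an $N$-table of an admissible graph $G$. Suppose that $\xi$ satisfies:*

*(C1) $|\xi_\nu|\le1.1$ for every node;*

*(C2) $|\xi_\nu-\operatorname{sign}I_\nu(\xi)|\le0.1$ for every control node with $|I_\nu(\xi)|\ge c_1/\sqrt N$;*

*(C3) $\sum_\nu|\xi_\nu-\operatorname{sign}I_\nu(\xi)|^2\le c_1^2r/N$, where the sum is over the parity nodes with $|I_\nu(\xi)|\ge1/2$.*

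*Then the sign vector of the last $m$ state variables is $\operatorname{end}(G)$.*

*Proof.* Choose $c_1$ so that $c_1/\sqrt N\le\rho/(2K)$ and $h(1.1)^{h-1}c_1\le1/8$. Call a copy *good* if all its comparison inputs have modulus at least $\rho/(2K)$. The thresholds of all copies are at least $\rho/K$ apart. Hence each state variable spoils at most one copy, and at least $2K/3$ copies are good.

Consider a good copy. By (C2), its comparison nodes are correct to within $0.1$. If the arguments of a NAND gate are correct to within $0.1$, its input has the correct sign and modulus at least $0.8$. The gate is then correct to within $0.1$, by (C2), or by (C3) and $r\le N$.

By induction, the copy computes the correct lookup address $a$, and (C3) gives $\|\xi^i-H(a^i)\|\le c_1\sqrt{r/N}$. Replacing one argument at a time and using (3.3), we get
$$|T_\beta(\xi^1,\dots,\xi^h)-W_{\beta a}|\le h(1.1)^{h-1}c_1\le\tfrac18.$$
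The reading inputs thus have modulus at least $1/(8\sqrt N)$, and the lookup returns $\operatorname{rec}(a)$. Consequently the output of the copy is within $0.1$ of $\operatorname{lab}(\hat z^\tau)$ in each coordinate.

Suppose that the conclusion fails. By Lemma 3.1(b), some $\operatorname{lab}_i$ equals a constant $\epsilon\in\{-1,1\}$ on the grid points within distance $2\rho$ of $z$. The input of the $i$-th state node, multiplied by $\epsilon$, is at least $(2\cdot0.9-1.1)/3>0.2$. By (C2), $\epsilon\xi_i\ge0.9$, so $z_i=4\epsilon$. A grid point nearest to $z$ has $i$-th coordinate $4\epsilon$. Its $i$-th label is $-\epsilon$ by Lemma 3.1(a), a contradiction. ∎

### 3.3 From networks to tensors

We now state the main result of this section.

**Theorem 3.1.** *Let $n\ge Cr\log^3(N/\theta)$. There exist $b\in\{0,1\}^n$, a map $\operatorname{dec}:\mathbb R^n\to\{-1,0,1\}^m$, and semi-symmetric tensors $\mathcal B_W\in\mathbb T_{q,n}$, one for each $W\in\mathbb R^{D\times\Sigma}$, with the following properties.*

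*(i) If $W$ is an $N$-table of an admissible graph $G$, then $(\mathcal B_W,b)\in\mathbb P(n,\theta)$. Moreover, $\operatorname{dec}(x)=\operatorname{end}(G)$ for every $x\in\mathbb R^n$ with*
$$\|F(x)\|\le\varepsilon_N:=c\,\theta^p\sqrt{\frac{n}{N\log^3(N/\theta)}}. \tag{3.4}$$

*(ii) For each $y\in\mathbb R^n$ there is a subspace $E(y)\subseteq\mathbb R^\Sigma$, independent of $W$ and of dimension at most $\Delta:=12\cdot2^hmr^j$, such that $\mathcal B_Wy^{h-j}$ is determined by $y$ and the restriction of $W$ to $E(y)$.*

*Proof.* *Construction.* With the coefficients of Lemma 2.1, put
$$S=\max\Bigl\{1,\sum_i|\alpha_i|\Bigr\},\quad\eta=\frac\theta{2S},\quad\kappa=\frac{\theta}{20(7S^2)^d},\quad\mu=\frac{c_2\kappa}N,\quad J=\lceil20\log(1/\mu)\rceil,$$
where $c_2\le c_1$ is a small constant.

Give each node $\nu$ the blocks of coordinates $(\nu,l,i)$, for $1\le l\le J$ and $1\le i\le4$, all blocks being disjoint. For a suitable $\Lambda=C\log^3(N/\theta)\ge1$, there are at most $\Lambda$ control blocks and at most $\Lambda r$ parity blocks. We may assume $n\ge3\Lambda r$. Give these blocks the sizes $\lfloor n/(3\Lambda)\rfloor$ and $\lfloor n/(3\Lambda r)\rfloor$, respectively. The remaining coordinates, at least $n/3$ of them, form block $0$. Let $b$ be the indicator vector of block $0$.

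For $y\in\mathbb R^n$, let $\bar y_0$ and $\bar y_{\nu li}$ be its means over the blocks. When $\bar y_0\ne0$, define
$$X_{\nu li}=\frac{\bar y_{\nu li}}{\eta\bar y_0},\qquad t_{\nu l}=\sum_{i=1}^4\alpha_iX_{\nu li}\ \ (l\ge1),\qquad\xi_\nu=t_{\nu J},\qquad t_{\nu0}=\kappa I_\nu(\xi).$$
Let the components of $\mathcal B_Wy^h$ be zero on block $0$, and equal to
$$-\eta^d\bar y_0^{\,h}\,(1+\gamma_it_{\nu,l-1}) \tag{3.5}$$
on block $(\nu,l,i)$. Since $\deg I_\nu\le h$, these are forms of degree $h$ in $y$, and they determine $\mathcal B_W$.

Let $\operatorname{dec}(x)$ be the sign vector of the last $m$ state variables at $y=|x|$, and let it be zero if $\bar y_0=0$. This map does not depend on $W$.

*Proof of (ii).* Each $\bar y_0\xi_\nu$ is linear in $y$. By (3.2), the part of (3.5) that depends on $W$ is a fixed multiple of a component of
$$W\bigl(P_{\tau1}y\otimes\cdots\otimes P_{\tau h}y\bigr)$$
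for some copy $\tau$, where the $P_{\tau i}:\mathbb R^n\to\mathbb R^r$ are fixed linear maps.

The answer $\mathcal B_Wy^{h-j}$ is a constant multiple of the $j$-th derivative of $y\mapsto\mathcal B_Wy^h$. The $j$-th derivatives of the displayed tensor product lie in a sum of $\binom hj$ spaces of dimension at most $r^j$, each obtained by letting $j$ factors vary freely. Summing these spaces over the $K\le12m$ copies gives $E(y)$.

*The norm bound.* Let $W$ be an $N$-table. For $l\ge2$, the weight of (3.5) is at most $\eta^d(1+S/\eta)\le2S\eta=\theta$. For $l=1$, it is at most
$$\eta^d\bigl(1+10\kappa(S/\eta)^h\bigr)\le\eta+10\kappa S^d\le\theta,$$
because $h\le d$. Thus $(\mathcal B_W,b)\in\mathbb P(n,\theta)$.

*Block errors.* Since $\eta^d\kappa$ is a constant multiple of $\theta^p$, we may write (3.4) as
$$\|F(x)\|\le c_3\eta^d\kappa\sqrt{n/(\Lambda N)},$$
with $c_3$ as small as we need. Put $y=|x|$. Let $f_0$ and $f_{\nu li}$ be the block means of $|F(x)|/\eta^d$. The Cauchy–Schwarz inequality and the block sizes give
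$$f_0^2\le\frac{3c_3^2\kappa^2}{\Lambda N},\qquad\sum_{\rm control}f_{\nu li}^2\le\frac{6c_3^2\kappa^2}N,\qquad\sum_{\rm parity}f_{\nu li}^2\le\frac{6c_3^2\kappa^2r}N. \tag{3.6}$$
We shall use the elementary inequality
$$\bigl||u|-v\bigr|\le v^{1-d}|u^d-v^d|\qquad(u\in\mathbb R,\ v>0). \tag{3.7}$$
On block $0$, it gives $|\bar y_0-1|\le f_0$. For a coordinate $\iota$ in block $(\nu,l,i)$, we have
$$\Bigl(\frac{x_\iota}{\eta\bar y_0}\Bigr)^d=\bar y_0^{\,h-d}(1+\gamma_it_{\nu,l-1})+\frac{F_\iota(x)}{(\eta\bar y_0)^d}. \tag{3.8}$$

*An a priori bound.* Let $M=\max\{1,\max X_{\nu li}\}$. For small $c_3$, Jensen's inequality and (3.8) give $X_{\nu li}^d\le3+|t_{\nu,l-1}|/2$. Also $|t_{\nu,l-1}|\le SM+10\kappa(SM)^d$. Hence
$$M^d\le3+\tfrac12SM+5\kappa S^dM^d.$$
As $5\kappa S^d\le1/2$, we obtain $M^d\le7SM$, and so $M\le7S$. It follows that $|t_{\nu0}|\le10\kappa(7S^2)^d\le1$ for every node.

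*Verification of (C1)–(C3).* Suppose that $|t_{\nu,l-1}|\le2$. Apply (3.7) to (3.8) with $v=(1+\gamma_it_{\nu,l-1})^{1/d}$, average over the block, and sum over $i$ with the coefficients $\alpha_i$. The result is
$$|t_{\nu l}-\sigma(t_{\nu,l-1})|\le\delta_\nu:=C\bigl(f_0+\max_{l,i}f_{\nu li}\bigr).$$
By (3.6), control nodes have $\delta_\nu\le Cc_3\kappa/\sqrt N$, while
$$\sum_{\rm parity}\delta_\nu^2\le Cc_3^2\kappa^2r/N.$$
In particular, $\delta_\nu\le Cc_3\kappa$ for parity nodes. For small $c_3$, Lemma 2.1 therefore applies to $t_{\nu0},\dots,t_{\nu J}$ and gives (C1).

The nodes considered in (C2) have $|t_{\nu0}|\ge c_1\kappa/\sqrt N$, and those considered in (C3) have $|t_{\nu0}|\ge\kappa/2$. In both cases $|t_{\nu0}|\ge\max\{\mu,100\delta_\nu\}$. Thus Lemma 2.1 yields
$$|\xi_\nu-\operatorname{sign}I_\nu(\xi)|\le2\delta_\nu+\mu.$$
This gives (C2). The sum in (C3) is at most
$$Cc_3^2r/N+C\mu^2m^2r\le C(c_2^2+c_3^2)\,r/N,$$
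which is at most $c_1^2r/N$ for small $c_2,c_3$. Lemma 3.2 now proves (i). ∎

## 4 Lower bounds on the residual

In this section, we show that few queries cannot locate $\operatorname{end}(G)$. For $k\ge1$, put
$$L=\log\bigl(2(k+1)/\theta\bigr).$$
Let $C_1$ be a sufficiently large constant, and let $\ell$ be the least positive integer for which
$$U\ge C_1m^2k\Delta. \tag{4.1}$$
Since $U/\Delta$ is a constant multiple of $r^s/m$, minimality gives
$$m\le CL,\qquad r^s\le CkL^3. \tag{4.2}$$
Both proofs below use a value $N\ge r$ with $\log(N/\theta)\le CL$. The dimension requirement of Theorem 3.1 then follows from $n\ge Ck^{1/s}L^6$.

We begin with deterministic methods, which include the generalized Newton method with any deterministic line search or restart rule.

**Theorem 4.1.** *Let $p\ge4$ be even, $2\le q\le p$, $0\le j\le q-2$ and $s=q-1-j$. If $n\ge Ck^{1/s}L^6$, then*
$$R_j(k)\ge\frac{c\,\theta^p}{L^3}\sqrt{\frac nk}.$$

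*Proof.* Apply Theorem 3.1 with $N=\max\{r,4D(k+2)\}\le CkL^3$, and fix a deterministic method. While answering its queries $y_1,\dots,y_k$, we build a random path $G$ with vertices $o=a_0,a_1,\dots,a_{k+1}$. All other vertices are isolated.

Let $\Pi_i$ be the orthogonal projector onto $E(y_1)+\dots+E(y_i)$, with $\Pi_0=0$ and $\Pi_{k+1}=\Pi_k$. Let $e_a$ denote the standard basis vectors of $\mathbb R^\Sigma$, and put $\omega=2\sqrt{k\Delta/U}$. Since $\sum_a\|\Pi_ie_a\|^2\le k\Delta$, at most $U/4$ vertices have $\|\Pi_ie_a\|>\omega$.

On receiving $y_i$, draw $a_i$ uniformly from the unused vertices with $\|\Pi_ie_a\|\le\omega$. This fixes $\operatorname{rec}(a_{i-1})$. Next draw a fresh uniform sign $\epsilon_{i-1}$, and answer the query using $\mathcal B_{W_i}$, where
$$W_i=\sum_{l=0}^{i-1}\epsilon_l\operatorname{rec}(a_l)\,(e_{a_l}-\Pi_le_{a_l})^\top.$$
When the method returns $x$, draw $a_{k+1}$ in the same way, also excluding $\operatorname{dec}(x)$. Then draw $\epsilon_k$ and $\epsilon_{k+1}$, and put $W=W_{k+2}$. By (4.1), $k+2\le U/4$, so every vertex is drawn from at least $U/2$ candidates.

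The terms with $l\ge i$ vanish on $E(y_i)$. By Theorem 3.1(ii), all answers are therefore those of $\mathcal B_W$. Also $\operatorname{dec}(x)\ne\operatorname{end}(G)$. It remains to show that $W$ is an $N$-table of $G$ with positive probability.

Each term of $W$ is determined, apart from its sign, before that sign is drawn. Hence $\mathbb E\|W\|_{\rm Frob}^2\le D(k+2)$. By Markov's inequality, the condition on the rows fails with probability at most $1/4$.

Fix an entry $(\beta,a)$ and put
$$u_l=e_a^\top\Pi_le_{a_l},\qquad Y=\sum_{l=0}^{k+1}\epsilon_l\operatorname{rec}_\beta(a_l)\,u_l,\qquad P=\prod_{l=0}^{k+1}\cosh(u_l/\omega).$$
Then $\bigl||W_{\beta a}|-\operatorname{Rec}(G)_{\beta a}\bigr|\le|Y|$. We have $u_0=0$ and $|u_l|\le\omega$. Conditionally on the history before $a_l$ is drawn, the mean of $u_l^2$ is at most $2\|\Pi_le_a\|^2/U\le2/U$. Since $\cosh t\le1+t^2$ for $|t|\le1$,
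$$\mathbb EP\le\Bigl(1+\frac2{U\omega^2}\Bigr)^{k+1}=\Bigl(1+\frac1{2k\Delta}\Bigr)^{k+1}<3.$$
Conditioning successively on the history before each sign gives $\mathbb E[\exp(\pm Y/\omega)/P]\le1$. By the Cauchy–Schwarz inequality, $\mathbb E\exp(\pm Y/(2\omega))\le2$. Together with (4.1), this yields
$$\Pr\bigl(|Y|>\tfrac14\bigr)\le4\exp\Bigl(-\frac1{8\omega}\Bigr)\le4\exp\Bigl(-\frac{\sqrt{C_1}\,m}{16}\Bigr).$$
For large $C_1$, the sum of these probabilities over the $D2^m$ entries is less than $1/2$.

Thus some outcome makes $W$ an $N$-table of $G$. On the instance $(\mathcal B_W,b)$, the method returns a point with $\|F(x)\|>\varepsilon_N\ge c\theta^pL^{-3}\sqrt{n/k}$. ∎

The instance just constructed depends on the queries of the method. For randomized methods, we use a fixed distribution of instances instead.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1,*
$$R_j^{\rm ran}(k)\ge c\,\theta^pL^{-3/2}\sqrt n\,(kL^3)^{-h/(2s)}.$$
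*In particular, for $j=0$ we have $R_0^{\rm ran}(k)\ge c\theta^pL^{-3}\sqrt{n/k}$.*

*Proof.* Apply Theorem 3.1 with $N=2U\le C(kL^3)^{h/s}$. For any graph $G$, admissible or not, let
$$W=\operatorname{Rec}(G)+\Gamma,$$
where $\Gamma$ has independent centered Gaussian entries of variance $\omega^2=1/(C_2m)$. For a large absolute constant $C_2$, all entries of $\Gamma$ have modulus at most $1/4$ with probability at least $0.99$. In that event $W$ is an $N$-table of $G$. Fix a randomized method, and let $P_G$ be the distribution of $\operatorname{dec}(x)$ when it is run on $(\mathcal B_W,b)$.

By Theorem 3.1(ii), the answers can be computed from products $Wu_1,\dots,Wu_{k\Delta}$ with adaptively chosen orthonormal vectors $u_i$. To see this, orthonormalize the spaces $E(y)$ as they arise, and add further vectors at the end if necessary. Given the past, $Wu_i$ is Gaussian with mean $\operatorname{Rec}(G)u_i$ and covariance $\omega^2I$. The chain rule and the data processing inequality for relative entropy give
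$$\operatorname{KL}(P_G\,\|\,P_{G'})\le\frac1{2\omega^2}\,\mathbb E_G\sum_{i=1}^{k\Delta}\bigl\|(\operatorname{Rec}(G)-\operatorname{Rec}(G'))u_i\bigr\|^2. \tag{4.3}$$

Let $\pi$ be a uniform permutation of $\Sigma$, and let $v$ be an independent uniform vertex different from $o$. Let $G_\pi$ have all edges $a\to\pi(a)$ except the one entering $o$. Unless $\pi(o)=o$, this graph is admissible and its end is $\pi^{-1}(o)$. Obtain $G_{\pi,v}$ by also deleting the edge entering $v$.

The records of these two graphs differ only at $v$ and $\pi^{-1}(v)$. Hence the summand in (4.3) for a unit vector $u$ is at most $2D(u_v^2+u_{\pi^{-1}(v)}^2)$. Its sum over $v$ is at most $4D$. The expectation in (4.3) is taken under $G_\pi$, which does not involve $v$. Therefore, by (4.1) with $C_1$ large,
$$\mathbb E_{\pi,v}\operatorname{KL}(P_{G_\pi}\,\|\,P_{G_{\pi,v}})\le\frac{2Dk\Delta}{\omega^2(U-1)}\le\frac1{200}.$$
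By the inequalities of Pinsker and Jensen, the mean total variation distance between these distributions is at most $1/20$.

Now replace $\pi$ by $(o\ v)\circ\pi$, where $(o\ v)$ is the transposition. This preserves the distribution of $(\pi,v)$ and the graph $G_{\pi,v}$. It exchanges the distinct vertices $\pi^{-1}(o)$ and $\pi^{-1}(v)$. Consequently $\mathbb E\,P_{G_{\pi,v}}(\pi^{-1}(o))\le1/2$, and so
$$\mathbb E\,P_{G_\pi}(\pi^{-1}(o))\le0.55. \tag{4.4}$$

Suppose that the method achieved residual $\varepsilon_N$ with probability at least $2/3$ on every instance. By Theorem 3.1(i), the left side of (4.4) would be at least $\frac23(0.99-1/U)>0.55$. This contradiction shows that $R_j^{\rm ran}(k)\ge\varepsilon_N$, which gives the stated bound. ∎

## 5 Algorithm and query complexity

In this section, we give a method that needs no starting point and matches Theorem 4.1 up to logarithms for fixed $\theta$. We then express the results as numbers of queries.

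### 5.1 Algorithm

Put
$$M_0=\frac1{1-\theta},\qquad\Omega_0=\{x:\|x\|_\infty^d\le M_0\},\qquad\phi(x)=\frac1{M_0}\bigl(|x|^{\otimes h},-|x|^{\otimes h}\bigr)\in\mathbb R^{2n^h}.$$
On $\Omega_0$, the entries of $\phi$ lie in $[-1,1]$. The method keeps a probability vector $w_i\in\mathbb R^{2n^h}$ for each row $i$, initially uniform. Its $l$-th step is as follows.

1. Find a solution $x_l\in\Omega_0$ of the model system
$$x_i^d+\theta M_0\,w_i^\top\phi(x)=b_i,\qquad i=1,\dots,n. \tag{5.1}$$
2. Evaluate $F(x_l)$ by one query.
3. For each $i$, multiply $w_i$ componentwise by $\exp\bigl(F_i(x_l)\phi(x_l)/(\theta M_0)\bigr)$, and normalize it.

Step 1 uses no query. A solution exists by the argument of [13, Theorem 3.6]: since $1+\theta M_0=M_0$, the continuous map with components $(b_i-\theta M_0w_i^\top\phi(x))^{1/d}$ sends $\Omega_0$ into itself.

**Theorem 5.1.** *For every $(\mathcal B,b)\in\mathbb P(n,\theta)$, the iterates satisfy*
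$$\sum_{l\ge1}\|F(x_l)\|^2\le2n\log(2n^h)\Bigl(\frac\theta{1-\theta}\Bigr)^2.$$
*Hence every accumulation point solves (1.3), and*
$$R_j(k)\le\frac\theta{1-\theta}\sqrt{\frac{2n\log(2n^h)}k}.$$
*Moreover, $\binom{n+s-1}s$ queries of level $j$ suffice to find an exact solution.*

*Proof.* Since $\|\mathcal B\|_\infty\le\theta$, there are probability vectors $w_i^*$ with $(\mathcal B|x|^h)_i=\theta M_0(w_i^*)^\top\phi(x)$. Here any spare mass is divided equally between two opposite entries of $\phi$.

Fix $i$ and $l$, and write $\phi=\phi(x_l)$. By (5.1),
$$t:=\frac{F_i(x_l)}{\theta M_0}=(w_i^*-w_i)^\top\phi.$$
Step 3 decreases $\operatorname{KL}(w_i^*\,\|\,w_i)$ by
$$t\,(w_i^*)^\top\phi-\log\bigl(w_i^\top\exp(t\phi)\bigr)\ \ge\ t\,(w_i^*-w_i)^\top\phi-\frac{t^2}2=\frac{t^2}2,$$
where we used Hoeffding's lemma. This relative entropy is nonnegative and is initially at most $\log(2n^h)$. Summing over $l$ and $i$ proves the first inequality. Returning the best of the first $k$ iterates gives the bound on $R_j(k)$.

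Finally, the entries of $\mathcal By^s$ are forms of degree $s$ in $y$. They are determined by their values at $\binom{n+s-1}s$ suitable points, and they determine $\mathcal B$. ∎

**Remark 5.1.** We do not claim that (5.1) can be solved in polynomial time. The purpose of the algorithm is to show that the lower bounds on the number of queries have the right order.

### 5.2 Query complexity

Combining the lower and upper bounds, we obtain the complexity of the stopping rule $\|F(x)\|\le\varepsilon$ used in [13].

**Corollary 5.1.** *Fix an even $p\ge4$, $2\le q\le p$, $0\le j\le q-2$ and $\theta\in(0,1)$. Let $n$ be sufficiently large and $0<\varepsilon\le1$. Let $k^*$ be the least number of queries of level $j$ with which a deterministic method achieves $\|F(x)\|\le\varepsilon$ on $\mathbb P(n,\theta)$. Then*
$$\frac c{(\log n)^{6s}}\min\Bigl\{\frac n{\varepsilon^2},\,n^{q-1-j}\Bigr\}\le k^*\le C\min\Bigl\{\frac{n\log n}{\varepsilon^2},\,n^{q-1-j}\Bigr\},$$
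*where $c,C$ depend only on $p$ and $\theta$. For $j=0$, the same bounds hold for randomized methods.*

*Proof.* The upper bound follows from Theorem 5.1. Let $k$ be the integer part of the left side. For large $n$, we have $k\ge1$ and $L\le C\log n$. If $c$ is small, the dimension condition of Theorem 4.1 holds and its lower bound exceeds $\varepsilon$. For randomized methods with $j=0$, use Theorem 4.2. ∎

The bound on solutions in [13, Theorem 4.1] assumes $\|\mathcal B\|_{\rm Frob}<\sqrt{\lambda(\mathcal A)}$, where $\lambda(\mathcal A)=\min_{\|x\|=1}\|\mathcal Ax^{p-1}\|^2$. Adding this assumption does not remove the obstruction, even for randomized methods that use derivatives.

**Corollary 5.2.** *Let $p=q\ge4$ be even, $0\le j\le p-2$ and $\theta=n^{-p/2}$, with $n$ sufficiently large. Every instance in $\mathbb P(n,\theta)$ satisfies the hypotheses of both Theorem 3.6 and Theorem 4.1 of [13], with $\mathcal A=\mathcal I$. Nevertheless, a randomized method that achieves residual $n^{-p^2}$ with probability at least $2/3$ on each of these instances needs at least*
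$$c\,n^{p-1-j}/(\log n)^{6s}$$
*queries of level $j$.*

*Proof.* We have $\lambda(\mathcal I)=n^{2-p}$ and $\|\mathcal B\|_{\rm Frob}\le\sqrt n\,\theta<n^{1-p/2}$, which proves the first claim.

Let $k=\lfloor cn^s/(\log n)^{6s}\rfloor$ with $c$ small. Then $L\le C\log n$, Theorem 4.2 applies, and $(kL^3)^{1/s}\le n$. Hence
$$R_j^{\rm ran}(k)\ge c\,n^{-(p^2+p-2)/2}(\log n)^{-3/2}>n^{-p^2}$$
for large $n$. ∎

For $p=q=4$, for example, about $n^2$ Jacobians are needed, up to logarithms, while $n(n+1)/2$ Jacobians determine the entire tensor. Such worst-case bounds are compatible with fast local convergence of Newton's method, since they include the cost of getting near a solution.

## 6 Conclusions

In this paper, we determined, up to logarithmic factors, the deterministic query complexity of the TAVEs (1.3) for even $p\ge4$, $2\le q\le p$ and fixed $\theta\in(0,1)$. The best worst-case residual after $k$ queries is $\sqrt{n/k}$, up to such factors, until there are nearly enough queries to recover the tensor. This limits every deterministic answer to the algorithmic question of [13], however small the fixed norm of the absolute value term. For methods that use only function values, the same limit holds under randomization.

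Some questions remain. For randomized methods with $j\ge1$, Theorem 4.2 gives a residual exponent of $h/(2(h-j))$, while Theorem 5.1 gives $1/2$; we have not determined the true value. We have not optimized the powers of $\theta$ or of the logarithms. Finally, our hard tensors are semi-symmetric, and we do not know whether fully symmetric tensors are equally hard.
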